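# Building User Classes Online: The Worst-Case Loss of Class-Level Budget Allocation under Adversarial Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical bandit methods for budgeted recommendation sort users into $J$ classes and allocate impressions class by class. The classes are usually learned from a log and then frozen, which presumes that the population does not drift. We study classes that are built online. Contexts in $[0,1]^d$, $d\ge2$, arrive in an arbitrary sequence of known length $T$. Each receives an irrevocable label from a classifier that never sees a reward. The *loss* is the amount by which the best class-level allocation in hindsight falls short of the best user-level allocation.

For fixed $d$, we give a deterministic online classifier with loss $\widetilde O(TJ^{-2/(d+1)})$. The bound holds simultaneously for every budget, every number of items, and all convex 1-Lipschitz mean rewards. For $K$ items with linear rewards, a second classifier has loss $O(T(K\log J/J)^{2/d})$. When $T\ge2\cdot4^dJ$, the exponent $2/d$ cannot be improved, even offline. In the same range, every frozen classifier, including a randomized hash, has worst-case loss $\Omega(TJ^{-1/d})$ with a single linear item. For an unlimited number of items, the optimal exponent remains open between $2/(d+1)$ and $2/d$. We do not claim computational efficiency.

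**Keywords:** contextual bandits, budget constraint, user classes, online clustering, distribution drift

## 1 Introduction

A recommender with a limited number of impressions must decide which users to serve and what to show them. With finitely many user types, the first decision is a small linear program [2]. Yang, Li, Qin and Ye [1] extend this approach to continuous contexts. Their method, HATCH, clusters a historical log into $J$ classes, allocates the budget among the classes, and personalizes the item within each class.

Their analysis compares the method with a class-level benchmark, so it does not measure what the classes give up. It also assumes that the class distribution never drifts, and leaves changing environments to future work. We ask how much value $J$ classes must lose when neither the future users nor the rewards are known.

A uniform grid loses $O(J^{-1/d})$ per user. We show that no frozen clustering has a better worst-case rate. A classifier that adapts to the arrivals does much better, even though it cannot revise a label or observe a reward.

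| Classifier | Mean rewards | Worst-case loss per user, $d$ fixed |
|---|---|---|
| Frozen, possibly randomized | one linear item | $\Omega(J^{-1/d})$ |
| Online, deterministic | any number of convex Lipschitz items | $\widetilde O(J^{-2/(d+1)})$ |
| Online, deterministic | $K$ linear items | $O((K\log J/J)^{2/d})$ |
| Offline, possibly randomized | one linear item | $\Omega(J^{-2/d})$ |

The contributions are as follows.

- **One online labelling serves all catalogues and budgets.** About $\delta^{-(d+1)/2}$ classes give loss $O(\delta)$ per user on every arrival sequence. Frozen classes require $\Omega(\delta^{-d})$. The proof follows a worst-case convex function with two families of Gibbs measures, indexed by location and by slope.
- **Adversarial arrival costs at most a logarithmic factor for a fixed number of linear items.** Here the online rate matches the worst-case offline lower bound up to $(\log J)^{2/d}$.
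- **Adaptation is necessary.** An entropy argument covers all frozen classifiers, including hashes whose classes are disconnected.

Section 2 reviews earlier work and the facts we use. Section 3 defines the problem and the classifiers. Section 4 gives the theorems and the main argument. Section 5 contains the remaining proofs, and Section 6 concludes. There are no experiments.

## 2 Related Work & Preliminaries

### 2.1 Bandits with classes and resource constraints

Wu et al. [2] treat unit costs and finitely many contexts. Agrawal and Devanur [3] treat linear rewards and costs with i.i.d. contexts. Under adversarial arrivals, no algorithm can pace a hard budget well enough to match the hindsight optimum [4]. We therefore isolate the loss caused by the classes, which every class-level allocator pays however it learns or paces.

Nonparametric bandits commonly use fixed bins [5] or metric balls opened online [6, 7]. These constructions control the diameter of a class. In the worst case that gives an approximation error of order $J^{-1/d}$.

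### 2.2 Compressing contexts for decisions

For one known convex function, the rate $J^{-2/d}$ goes back to Dudley's polytope approximation [8]. Kartowsky and Tal [9] obtain this rate for the mutual information lost when channel outputs are merged. Whitmeyer [10] studies the structure of maximally informative finite summaries. These results are offline.

Online facility location [11] and online $k$-means [12] assign points irrevocably, but for one known distortion. Hu and Wu [13] serve all downstream decision problems in a different task, forecasting a binary outcome. We know of no earlier online labelling guarantee with exponent close to $2/d$ for all Lipschitz convex functions.

Several of our ingredients are borrowed. Algorithm 2 combines Dudley's packing argument with exponential reweighting, as used for low-crossing paths [14] and online load balancing [15]. Related crossing arguments appear in zonoid approximation [16, 17]. Algorithm 1 uses follow-the-regularized-leader [18] and the covariance geometry of exponential tilts [19, 20]. Charging a region to either its volume or its polar volume is an idea from polytope approximation [21]. Our addition is a potential that controls both the loss and the number of classes while the relevant convex function changes.

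### 2.3 Notation and standard facts

We write $|\cdot|$ for the Euclidean norm and $C_d,c_d$ for positive constants depending only on $d$. For a density $\pi$, its mean is $m(\pi)$, its differential entropy is $h(\pi)$, and $\pi(f)=\int f\pi$.

- **(F1)** Linear images of log-concave laws are log-concave. If a real log-concave variable $\xi$ has mean 0 and variance 1, then its density is at most 1, $\mathbb P(\xi\ge0)\ge1/e$, and $\mathbb P(|\xi|>s)\le e^{1-s}$ [22, Section 5].
- **(F2)** We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. Also $\pi(V)\le\mathrm{KL}(\pi\|\gamma)+\log\gamma(e^V)$ for bounded $V$.
- **(F3)** If $\gamma$ is a positive continuous density on a cube, each interior point is the mean of exactly one density proportional to $e^{\langle\theta,y\rangle}\gamma(y)$ [23].
- **(F4)** For a fixed cube and $0<v\le1/2$, some set of $O(v^{-1}\log(1/v))$ interior points meets every ellipsoid of volume at least $v$ inside the cube. This is the $\varepsilon$-net theorem [24].

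The *depth* of $x$ under $\pi$ is the infimum of the masses of closed halfspaces containing $x$. Replacing $\pi$ by $\pi'$ changes the depth by at most $\mathrm{TV}(\pi,\pi')$. By (F1), the mean of a log-concave density has depth at least $1/e$.

## 3 Method

Fix $d\ge2$, $J\ge2$ and $T$. Contexts $x_1,\dots,x_T\in[0,1]^d$ arrive one at a time. An *online classifier* chooses $c_t\in\{1,\dots,J\}$ from $x_1,\dots,x_t$. A *frozen classifier* sets $c_t=\chi(x_t)$, where the possibly random map $\chi$ is chosen independently of the arrivals. It may be trained on any historical log.

**Assumption 1.** There are finitely many items. Each mean reward $r_a:[0,1]^d\to[0,1]$ is convex and satisfies $|r_a(x)-r_a(y)|\le\|x-y\|_1$. An item is *linear* if $r_a(x)=\langle\theta_a,x\rangle+b_a$.

Each recommendation costs one impression. The user-level optimum with budget $B\ge0$ is

$$
\mathrm{OPT}(B)=\max\Big\{\sum_{t,a}q_{t,a}r_a(x_t):\ q\ge0,\ \sum_a q_{t,a}\le1\ \text{for all }t,\ \sum_{t,a}q_{t,a}\le B\Big\}.
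$$

The class-level optimum $\mathrm{OPT}^{\rm cl}(B)$ also requires $q_{t,a}$ to depend on $t$ only through $c_t$. Define

$$
\mathrm{Loss}(B)=\mathrm{OPT}(B)-\mathrm{OPT}^{\rm cl}(B).
$$

HATCH decides admission by class and the item by user. The optimum of that architecture lies between the two above, and equals $\mathrm{OPT}^{\rm cl}$ when there is one item. Both our upper and lower bounds therefore apply to it.

Let $\bar x_j$ be the mean context in class $j$. Put

$$
\mathrm{gap}(f)=\sum_t\big[f(x_t)-f(\bar x_{c_t})\big],\qquad f_\lambda=\max\{0,\ \max_a r_a-\lambda\}.
$$

**Lemma 1.** For every $B$, $\mathrm{Loss}(B)\le\max_{\lambda\in[0,1]}\mathrm{gap}(f_\lambda)$. For one linear item $r$ and $\lambda\in[0,1]$, the budget $B=\#\{t:r(x_t)>\lambda\}$ satisfies $\mathrm{Loss}(B)\ge\mathrm{gap}(f_\lambda)$.

All lemmas are proved in Section 5.

### 3.1 Classes for an unlimited catalogue

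Let $Q=[-1,2]^d$. Let $\mathcal F$ be the set of convex functions on $Q$ that are 1-Lipschitz for $\|\cdot\|_1$ and vanish at 0. It is convex and compact in the supremum norm.

A convex 1-Lipschitz function $f$ on $[0,1]^d$ extends to $Q$ by $y\mapsto\min_x\{f(x)+\|y-x\|_1\}$. Constants do not affect the gap. It therefore suffices to bound the gap on $\mathcal F$.

#### 3.1.1 Location probes and slope probes

Fix $0<\delta\le1/4$. For $f\in\mathcal F$ and $p\in\mathbb R^d$, define the log-concave density

$$
\gamma_{f,p}(y)=\frac{\exp\{(\langle p,y\rangle-f(y))/\delta\}}{Z(f,p)},\qquad y\in Q.
$$

Most of its mass lies where $f$ is within $O(\delta)$ of an affine function, so it describes a good class for $f$. For $u\in\operatorname{int}Q$, let $p_f(u)$ be the slope for which this density has mean $u$, as given by (F3).

A *probe* $i$ consists of a set of admissible densities, a score $A_i(\pi,f)$ that is affine in $f$, and a Gibbs density $\pi_{i,f}$. We use two kinds.

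- A **slope probe** is indexed by $p\in[-2,2]^d$. All bounded densities on $Q$ are admissible, and
$$A_i(\pi,f)=h(\pi)+\frac{\langle p,m(\pi)\rangle-\pi(f)}{\delta},\qquad \pi_{i,f}=\gamma_{f,p}.$$
- A **location probe** is indexed by $u\in\operatorname{int}Q$. Bounded densities on $Q$ with mean $u$ are admissible, and
$$A_i(\pi,f)=h(\pi)+\frac{f(u)-\pi(f)}{\delta},\qquad \pi_{i,f}=\gamma_{f,p_f(u)}.$$

Set $\psi_i(f)=A_i(\pi_{i,f},f)$. The *cost* of a probe is $R_i=12d/\delta$ for a slope probe and $R_i=d\log(1/\delta)+3d$ for a location probe.

**Lemma 2.**

(a) For every admissible $\pi$,
$$\psi_i(f)-A_i(\pi,f)=\mathrm{KL}(\pi\|\pi_{i,f}).\tag{1}$$
In particular, $\psi_i$ is convex and continuous.

(b) There is an admissible log-concave density $\nu_i^0$ such that $\psi_i(g)-A_i(\nu_i^0,f)\le R_i$ for all $f,g\in\mathcal F$.

(c) Let $I$ be a finite set of probes, and let $G$ be an affine function minus $3\sum_{i\in I}\psi_i$. If $f$ maximizes $G$ on $\mathcal F$, then
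$$G(g)\le G(f)-3\sum_{i\in I}\mathrm{KL}(\pi_{i,f}\|\pi_{i,g})\qquad\text{for all }g\in\mathcal F.$$

A location probe is cheap, but a sparse set of locations misses the small regions where $f$ bends sharply. Those regions contain many slopes, so few slope probes are needed to find them. The next lemma balances the two kinds.

**Lemma 3.** There is a finite set $I$ of probes with total cost

$$
R:=\sum_{i\in I}R_i\le C_d\,\delta^{-(d+1)/2}\log^{3/2}(1/\delta)
$$

and the following property. For every $f\in\mathcal F$ and $x\in[0,1]^d$, some $i\in I$ satisfies $\mathrm{TV}(\pi_{i,f},\gamma_{f,p_f(x)})\le1/20$.

#### 3.1.2 Assigning a user

Each class has an anchor $z\in Q$. For assigning $x$ to it, we charge

$$
\ell_g(x,z)=g(x)+40\,g(w)-41\,g(z),\qquad w=z-\frac{x-z}{40}.
$$

Since $z=(x+40w)/41$, the charge is nonnegative for convex $g$ and zero for affine $g$. It is linear in $g$.

**Lemma 4.** Let $\gamma,\pi,\nu$ be densities on $Q$ with $\mathrm{TV}(\gamma,\pi)\le1/20$ and $\mathrm{TV}(\pi,\nu)\le1/20$. Suppose $\gamma$ and $\nu$ are log-concave, with means $x$ and $z$. Then $w\in Q$, and for all $g\in\mathcal F$ and $p\in\mathbb R^d$,

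$$
\ell_g(x,z)\le328\,\delta\,\big(d+\mathrm{KL}(\pi\|\gamma_{g,p})\big).
$$

Each probe keeps a reference density $\nu_i$ and a current class, whose anchor is $m(\nu_i)$.

> **Algorithm 1.** If $T<R$, give every user a separate class. Otherwise set $\eta=R/(328\delta T)$. For each $i\in I$, set $\nu_i=\nu_i^0$ and open an empty class. In round $t$:
>
> 1. Using the current references, choose $f_t\in\mathcal F$ to maximize
> $$G_t(g)=\eta\sum_{s<t}\ell_g(x_s,z_s)-\sum_{i\in I}\big[3\psi_i(g)+A_i(\nu_i,g)\big].$$
> 2. Observe $x_t$ and choose a probe $i$ that Lemma 3 provides for $(f_t,x_t)$.
> 3. If $\mathrm{TV}(\nu_i,\pi_{i,f_t})>1/20$, *refresh* the probe: set $\nu_i=\pi_{i,f_t}$ and open a new class for it.
> 4. Put user $t$ in the current class of probe $i$, and set $z_t=m(\nu_i)$.

Ties are broken by a fixed rule. The term $3\psi_i$ stabilizes $f_t$. The term $A_i(\nu_i,\cdot)$ makes each refresh lower the maximum of the objective.

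### 3.2 Classes for $K$ linear items

Here $f_\lambda$ is the maximum of zero and $K$ affine functions, all of whose coefficients lie in $[-1,1]$. Fix an integer $k\ge1$. Let $\mathcal G$ be the family of such maxima whose coefficients are multiples of $k^{-2}$. Then $\log|\mathcal G|\le H$, where

$$
H=H(k)=\lceil K(d+1)\log(2k^2+1)\rceil .
$$

For $f\in\mathcal G$, fix a subgradient $s_f(x)\in[-1,1]^d$ at each $x$. Define

$$
\beta_f(x,z)=\langle s_f(x)-s_f(z),\,x-z\rangle\in[0,2d].
$$

> **Algorithm 2.** If $T\le Hk^d$, give every user a separate class. Otherwise set $n=\lceil T/H\rceil$, $\delta=7d/k^2$ and $\eta=1/(2\delta n)$. Divide time into epochs of $n$ rounds. In round $t$:
>
> 1. Set $w_t(f)=\exp\{\eta\sum_{s<t}\beta_f(x_s,z_s)\}$ and $W_t=\sum_{f\in\mathcal G}w_t(f)$.
> 2. If a class opened in this epoch has an anchor $z$ with $\sum_f w_t(f)\beta_f(x_t,z)\le\delta W_t$, put the user there and set $z_t=z$.
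> 3. Otherwise put the user in a new class with anchor $z_t=x_t$.

This method uses about $\delta^{-d/2}\log|\mathcal G|$ classes. A $\delta$-net of all Lipschitz convex functions has log-size of order $\delta^{-d/2}$ [25]. For an unlimited catalogue the same analysis would thus only match the grid, which is why Algorithm 1 is needed.

## 4 Loss and Regret Analysis

**Theorem 1 (unlimited catalogue).** There is a deterministic online classifier with at most $J$ classes such that, on every arrival sequence,

$$
\sup_{f\in\mathcal F}\mathrm{gap}(f)\le C_d\,T\left(\frac{\log^{3/2}J}{J}\right)^{2/(d+1)}.
$$

The same bound holds for $\mathrm{Loss}(B)$, simultaneously for all budgets and all catalogues satisfying Assumption 1.

**Theorem 2 ($K$ linear items).** For each $K$ there is a deterministic online classifier with at most $J$ classes such that, on every arrival sequence,

$$
\mathrm{Loss}(B)\le C\,d\,T\left(\frac{K\log J}{J}\right)^{2/d}.
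$$

This holds simultaneously for all budgets and all catalogues of $K$ linear items satisfying Assumption 1. The constant $C$ is absolute.

Both classifiers are deterministic, so the bounds also hold when the arrivals react to earlier labels.

**Theorem 3 (lower bounds).** Let $T\ge2\cdot4^dJ$. For each classifier below there are a fixed arrival sequence, one item $r(x)=x_k$, and a budget $B$ with the stated loss.

1. **(Any classifier.)** Even if it is randomized and sees the whole sequence in advance, $\mathbb E\,\mathrm{Loss}(B)\ge c_d\,TJ^{-2/d}$.
2. **(Frozen classifier.)** $\mathbb E\,\mathrm{Loss}(B)\ge c\,TJ^{-1/d}$, where $c>0$ is absolute.

A grid with $\lfloor J^{1/d}\rfloor$ cells per axis has loss at most $2dTJ^{-1/d}$. The second bound therefore has the right order.

The proof of Theorem 1 has three steps. We analyze Algorithm 1 with $T\ge R$, since otherwise it uses fewer than $R$ classes and has zero gap.

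*Step 1: The charges dominate the gap.* Consider a class with anchor $z$ and mean context $\bar x$. Let $w_t$ be the reflected points of its members, and let $\bar w$ be their mean. Then $z=(\bar x+40\bar w)/41$, so

$$
41g(z)\le g(\bar x)+40g(\bar w)\le g(\bar x)+40\operatorname{avg}_t g(w_t).
$$

Rearranging and summing over classes gives

$$
\mathrm{gap}(g)\le L(g):=\sum_{t\le T}\ell_g(x_t,z_t).\tag{2}
$$

*Step 2: One round.* Let $\Phi_t=\max_{\mathcal F}G_t$. Let $i$ be the probe chosen in round $t$. Write $\pi=\pi_{i,f_t}$ and $D(g)=\mathrm{KL}(\pi\|\pi_{i,g})$. Lemma 2(c) gives

$$
G_t(g)\le\Phi_t-3D(g).\tag{3}
$$

After line 3, the densities $\gamma_{f_t,p_{f_t}(x_t)}$, $\pi$ and $\nu_i$ satisfy the hypotheses of Lemma 4. The density $\pi_{i,g}$ has the form $\gamma_{g,p}$, and $328\eta\delta=R/T\le1$. Hence

$$
\eta\,\ell_g(x_t,z_t)\le D(g)+dR/T.\tag{4}
$$

If there is no refresh, (3) and (4) give $\Phi_{t+1}\le\Phi_t+dR/T$.

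Suppose instead that the old reference $\nu$ is replaced by $\pi$. By (1), the objective at $g$ changes by the further amount

$$
A_i(\nu,g)-A_i(\pi,g)=D(g)-\mathrm{KL}(\nu\|\pi_{i,g}).
$$

Therefore

$$
G_{t+1}(g)\le\Phi_t+dR/T-\mathrm{KL}(\pi\|\pi_{i,g})-\mathrm{KL}(\nu\|\pi_{i,g}).
$$

By Pinsker's inequality and the triangle inequality, the two divergences sum to at least $\mathrm{TV}(\pi,\nu)^2>1/400$. This holds for every $g$. In both cases,

$$
\Phi_{t+1}\le\Phi_t+\frac{dR}{T}-\frac{\mathbf 1\{\text{refresh in round }t\}}{400}.\tag{5}
$$

*Step 3: Summation.* Let $N$ be the number of refreshes, and put $\Psi=\sum_i\max_{\mathcal F}\psi_i$. Since $A_i\le\psi_i$,

$$
\Phi_{T+1}\ge\eta L(g)-4\Psi\qquad\text{for every }g\in\mathcal F.
$$

The same inequality $A_i\le\psi_i$, together with Lemma 2(b), gives

$$
\Phi_1\le-4\sum_i\min_{f\in\mathcal F}A_i(\nu_i^0,f)\le4R-4\Psi.
$$

Summing (5) now yields $\eta L(g)+N/400\le(d+4)R$. Both terms on the left are nonnegative. By (2),

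$$
\sup_{\mathcal F}\mathrm{gap}\le328(d+4)\,\delta T,\qquad N\le400(d+4)R.
$$

Each probe costs at least 1, so the number of classes is at most

$$
|I|+N\le C_d\,\delta^{-(d+1)/2}\log^{3/2}(1/\delta).
$$

Take $\delta=C_d'(\log^{3/2}J/J)^{2/(d+1)}$ with $C_d'$ large. If $\delta\le1/4$, the number of classes is at most $J$. If $\delta>1/4$, a single class suffices, because its gap is at most $dT$. Lemma 1 converts the gap bound into a loss bound. ∎

The number of classes also governs the cost of learning, as the next statement shows.

**Corollary 4 (learning from labels alone).** Fix the arrival sequence in advance, and replace the hard budget by a known price $\lambda\in[0,1]$ per impression. Suppose there are $K$ items satisfying Assumption 1, with realized rewards in $[0,1]$. Use either classifier above. A learner that sees only labels and its own rewards can achieve expected regret at most

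$$
\mathrm{gap}(f_\lambda)+2\sqrt{JT(K+1)\log(K+1)}
$$

against the user-level optimum $\sum_t f_\lambda(x_t)$.

*Proof.* In each class, run anytime Exp3 on the $K$ items and the skip action. Net payoffs lie in an interval of length 1. In a class with $n_j$ users, the pseudo-regret is at most $2\sqrt{n_j(K+1)\log(K+1)}$ [26, Theorem 3.1]. By Jensen's inequality, the best fixed action there earns at least $n_jf_\lambda(\bar x_j)$. Sum over classes and apply Cauchy–Schwarz. ∎

For fixed $d$ and $K$, tuning $J$ gives $\widetilde O(T^{(d+3)/(d+5)})$ for convex rewards and $\widetilde O(T^{(d+2)/(d+4)})$ for linear rewards. The same calculation with a grid gives $O(T^{(d+1)/(d+2)})$. A learner that sees the full contexts can do better.

## 5 Appendix

### 5.1 Proof of Lemma 1

Let $n_j$ be the size of class $j$, and let $\bar r_{j,a}$ be the average of $r_a$ over it. Linear programming duality gives

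$$
\mathrm{OPT}(B)=\min_{\lambda\in[0,1]}\Big\{\lambda B+\sum_t f_\lambda(x_t)\Big\},
$$

$$
\mathrm{OPT}^{\rm cl}(B)=\min_{\lambda\in[0,1]}\Big\{\lambda B+\sum_j n_j\big(\max_a\bar r_{j,a}-\lambda\big)_+\Big\}.
$$

By Jensen's inequality, the last sum is at least $\sum_t f_\lambda(\bar x_{c_t})$. Evaluating both expressions at the minimizer of the second proves the first claim.

For one linear item, Jensen's inequality is an equality, so $\mathrm{OPT}^{\rm cl}(B)\le\lambda B+\sum_t f_\lambda(\bar x_{c_t})$. Serving exactly the users with $r(x_t)>\lambda$ earns $\lambda B+\sum_t f_\lambda(x_t)$. This proves the second claim. ∎

### 5.2 Proof of Lemma 2

**(a)** For a slope probe, $\mathrm{KL}(\pi\|\gamma_{f,p})=\log Z(f,p)-A_i(\pi,f)$. For a location probe at $u$, every admissible $\pi$ and every $p$ satisfy

$$
\mathrm{KL}(\pi\|\gamma_{f,p})=-A_i(\pi,f)+\frac{f(u)-\langle p,u\rangle}{\delta}+\log Z(f,p).\tag{6}
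$$

In both cases $\mathrm{KL}(\pi\|\pi_{i,f})+A_i(\pi,f)$ does not depend on $\pi$. Taking $\pi=\pi_{i,f}$ identifies it as $\psi_i(f)$, which proves (1). Thus $\psi_i$ is a maximum of affine functions, each $(2/\delta)$-Lipschitz in the supremum norm.

We record two consequences of (6). For fixed $p$, it is minimized over admissible $\pi$ by $\pi_{i,f}$. For fixed $\pi$, it is minimized over $p$ by $p_f(u)$, because it is convex in $p$ and its gradient vanishes there.

**(b)** For a slope probe, take $\nu_i^0$ uniform on $Q$. On $Q$ we have $|\langle p,y\rangle|\le4d$ and $|f(y)|\le2d$. The uniform density maximizes entropy, so the difference is at most $12d/\delta$.

For a location probe, let $\sigma=\pi_{i,0}$. By (1), it has the largest entropy among admissible densities. Jensen's inequality then gives $\psi_i(g)\le h(\sigma)$.

Let $\nu_i^0$ be the law of $u+\delta(Y-u)$, where $Y\sim\sigma$. It is admissible and log-concave, with entropy $h(\sigma)-d\log(1/\delta)$. Since $\|Y-u\|_1\le3d$, we have $\nu_i^0(f)-f(u)\le3d\delta$. Hence $A_i(\nu_i^0,f)\ge h(\sigma)-R_i$.

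**(c)** Put $f_s=f+s(g-f)$ for $s\in[0,1]$. For every $p$, Hoeffding's lemma gives

$$
\mathrm{KL}(\gamma_{f,p}\|\gamma_{f_s,p})\le\frac{s^2\|g-f\|_\infty^2}{2\delta^2}.
$$

Thus $\mathrm{KL}(\pi_{i,f}\|\pi_{i,f_s})=O(s^2)$ for slope probes. For a location probe, minimizing (6) over $p$ shows that this divergence is at most $\mathrm{KL}(\pi_{i,f}\|\gamma_{f_s,p_f(u)})$. It is again $O(s^2)$.

By (1), we can write

$$
G(\cdot)=\Lambda(\cdot)-3\sum_i\mathrm{KL}(\pi_{i,f}\|\pi_{i,\cdot}),
$$

where $\Lambda$ is affine and $\Lambda(f)=G(f)$. Then

$$
0\ge G(f_s)-G(f)=s\big(\Lambda(g)-\Lambda(f)\big)-O(s^2).
$$

Letting $s\downarrow0$ gives $\Lambda(g)\le G(f)$, which is the claim. ∎

### 5.3 Proof of Lemma 3

Fix $f$ and $x$. Let $\gamma=\gamma_{f,p_f(x)}$ and $Y\sim\gamma$, with covariance $\Sigma\succ0$. With $c=1/60$, define the ellipsoids

$$
U=\{u:|\Sigma^{-1/2}(u-x)|\le c\},\qquad P=\{p:|\Sigma^{1/2}(p-p_f(x))|\le c\delta\}.
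$$

Their volumes satisfy

$$
\operatorname{vol}(U)\operatorname{vol}(P)=\kappa_d\,\delta^d,\tag{7}
$$

where $\kappa_d$ is the squared volume of a ball of radius $c$. We show that any location probe in $U$, and any slope probe in $P$, has the required property.

*Locations.* By the density bound in (F1), a standardized log-concave variable satisfies $\mathbb E|\xi|\ge\int_0^{1/2}(1-2s)\,ds=1/4$. The compact convex set

$$
\{\mathbb E[\omega(Y)(Y-x)]:|\omega|\le1\}
$$

has support function $\theta\mapsto\mathbb E|\langle\theta,Y-x\rangle|\ge|\Sigma^{1/2}\theta|/4$. So each $u\in U$ can be written as $u=x+4c\,\mathbb E[\omega(Y)(Y-x)]$ with $|\omega|\le1$.

The density $\pi=\gamma\cdot(1+4c(\omega-\mathbb E\omega))$ is positive and bounded on $Q$, and has mean $u$. In particular, $u\in\operatorname{int}Q$. Also $\mathrm{KL}(\pi\|\gamma)\le\chi^2(\pi\|\gamma)\le16c^2$.

By (6), the Gibbs density of the location probe at $u$ has divergence from $\gamma$ no larger than this. Its total variation distance from $\gamma$ is therefore at most $\sqrt8\,c<1/20$.

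*Slopes.* For $p\in P$, we have $\mathrm{KL}(\gamma\|\gamma_{f,p})=\log\mathbb E e^{s\xi}$ for some $0\le s\le c$ and some standardized log-concave $\xi$. The tail bound in (F1) gives $\mathbb E|\xi|^n\le e\,n!$. Hence

$$
\mathbb E e^{s\xi}\le1+e\sum_{n\ge2}s^n\le1+6c^2,
$$

and $\mathrm{TV}(\gamma,\gamma_{f,p})\le\sqrt3\,c<1/20$.

We also need $P\subset[-2,2]^d$. For $p\in P$, the point $x$ has depth more than $1/4$ under $\gamma_{f,p}$. If $p_k>2$, the Lipschitz condition gives $\gamma_{f,p}(y+e_k)\ge e^{1/\delta}\gamma_{f,p}(y)$ whenever both points lie in $Q$. The halfspace $\{y_k\le1\}$ then has mass at most $2e^{-4}<1/4$. It contains $x$, a contradiction. The case $p_k<-2$ is symmetric.

*Choosing the probes.* Let $v=\delta^{(d+1)/2}\log^{1/2}(1/\delta)$. By (F4), choose locations that meet every ellipsoid in $Q$ of volume at least $v$. Choose slopes that meet every ellipsoid in $[-2,2]^d$ of volume at least $\kappa_d\delta^d/v$. By (7), for every $(f,x)$ a chosen location lies in $U$ or a chosen slope lies in $P$. The total cost is at most

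$$
C_d\Big(v^{-1}\log^2(1/\delta)+v\,\delta^{-d-1}\log(1/\delta)\Big)=2C_d\,\delta^{-(d+1)/2}\log^{3/2}(1/\delta).\qquad∎
$$

### 5.4 Proof of Lemma 4

The point $x$ has depth at least $1/e$ under $\gamma$. It therefore has depth at least $1/e-1/10>1/4$ under both $\pi$ and $\nu$.

Let $\xi$ be any affine function with mean 0 and variance 1 under $\nu$, so that $\xi(z)=0$. Chebyshev's inequality and the depth of $x$ give $|\xi(x)|\le2$. Hence $|\xi(w)|\le1/20$. By (F1), $w$ has depth at least $1/e-1/20$ under $\nu$, and thus more than $1/4$ under $\pi$. In particular, $w\in Q$.

Let $V$ be the function $(g-\langle p,\cdot\rangle)/\delta$ minus its minimum on $Q$, and let $y_0$ be a minimizer. The convex set $\{y\in Q:V(y)<V(x)\}$ does not contain $x$. It therefore misses an open halfspace with $x$ on its boundary. That halfspace has $\pi$-mass at least $1/4$, so $V(x)\le4\pi(V)$. The same argument applies to $w$. The charge vanishes on affine functions and $V\ge0$, so

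$$
\ell_g(x,z)\le\delta\big(V(x)+40V(w)\big)\le164\,\delta\,\pi(V).\tag{8}
$$

Convexity gives $V((y+y_0)/2)\le V(y)/2$. A change of variables then yields

$$
\int_Qe^{-V}\ge2^{-d}\int_Qe^{-V/2}.
$$

Equivalently, $\gamma_{g,p}(e^{V/2})\le2^d$. Applying (F2) to $V/2$ gives $\pi(V)\le2\,\mathrm{KL}(\pi\|\gamma_{g,p})+2d\log2$. Substituting in (8) completes the proof. ∎

### 5.5 Proof of Theorem 2

We show that Algorithm 2 uses at most $Hk^d$ classes and has $\mathrm{gap}(f_\lambda)\le58dT/k^2$. We may assume $T>Hk^d$. Then $n\ge k^2$, so $\eta\beta_f\le1$.

*The gap.* Since $e^y\le1+2y$ on $[0,1]$, every round satisfies

$$
W_{t+1}\le(1+2\eta\delta)W_t=(1+1/n)W_t.\tag{9}
$$

There are at most $H$ epochs and $W_1\le e^H$, so $W_{T+1}\le e^{2H}$. Each $f\in\mathcal G$ therefore satisfies

$$
\sum_t\beta_f(x_t,z_t)\le2H/\eta=4\delta Hn\le8\delta T.
$$

In a class with anchor $z$ and mean $\bar x$, convexity gives

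$$
f(x_t)\le f(z)+\langle s_f(x_t),x_t-z\rangle,\qquad f(\bar x)\ge f(z)+\langle s_f(z),\bar x-z\rangle.
$$

Summing shows that $\mathrm{gap}(f)\le\sum_t\beta_f(x_t,z_t)\le56dT/k^2$. Every $f_\lambda$ is within $d/k^2$ of a member of $\mathcal G$ on the unit cube. This adds at most $2dT/k^2$.

*The number of classes.* Fix an epoch with last round $\tau$. Put

$$
\bar s=\sum_f\frac{w_\tau(f)}{W_\tau}\,s_f.
$$

Suppose anchor $z'$ was opened in round $t$ of this epoch, and anchor $z$ was opened earlier in the same epoch. Weights never decrease, and $W_\tau\le eW_t$ by (9). Hence

$$
\langle\bar s(z')-\bar s(z),z'-z\rangle\ge\frac{\sum_f w_t(f)\beta_f(z',z)}{W_\tau}>\frac\delta e.
$$

Since $|a+b|^2\ge4\langle a,b\rangle$, the points $z+\bar s(z)$ and $z'+\bar s(z')$ have squared distance more than $4\delta/e>9d/k^2$. These points lie in $[-1,2]^d$. That cube splits into $k^d$ subcubes of squared diameter $9d/k^2$. So the epoch opens at most $k^d$ classes.

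*Choosing $k$.* Take the largest $k\ge1$ with $H(k)k^d\le J$, or $k=0$ if there is none. Then $k\le J$ and

$$
J<H(k+1)(k+1)^d\le CKd(\log J)(k+1)^d.
$$

The factor $(Cd)^{2/d}$ is bounded for $d\ge2$, so $(k+1)^{-2}\le C'(K\log J/J)^{2/d}$. If $k\ge1$, use Algorithm 2 and $k^{-2}\le4(k+1)^{-2}$. If $k=0$, use one class, whose gap is at most $dT$. Lemma 1 finishes the proof. ∎

### 5.6 Proof of Theorem 3

By Lemma 1, it suffices to find a sequence, a coordinate $k$ and a threshold $\lambda$ for which $x\mapsto(x_k-\lambda)_+$ has a large expected gap.

#### 5.6.1 Any classifier

This part is the standard quantization argument. Let $M=\lfloor T^{1/d}\rfloor$, so that $M\ge2(2J)^{1/d}$ and $M^d\ge2^{-d}T$. Let the sequence contain the centres of the $M^d$ grid cubes of side $1/M$.

Set $\varrho=(2J)^{-1/d}/4$. An $\ell_\infty$-ball of radius $\varrho$ contains at most $(2\varrho M+1)^d\le M^d/(2J)$ of these centres. At least half of them are thus farther than $\varrho$ from every class mean. For every labelling,

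$$
\sum_{k=1}^d\int_0^1\mathrm{gap}\big((x_k-\lambda)_+\big)\,d\lambda=\frac12\sum_t|x_t-\bar x_{c_t}|^2\ge\frac{M^d\varrho^2}{4}\ge c_d\,TJ^{-2/d}.
$$

Take expectations, then choose $(k,\lambda)$ with at least the average expected gap.

#### 5.6.2 Frozen classifiers

The idea is that a classifier with small loss on every dyadic cube must reveal almost every binary digit of a random context.

Let $L=\lceil d^{-1}\log_2J\rceil+1$. Call the centres of the dyadic cubes of side $2^{-L}$ *grid points*. There are $2^{dL}\le4^dJ\le T$ of them. Let $X$ be a uniform grid point, independent of $\chi$.

For $1\le s\le L$, let $D_s$ be the dyadic cube of side $2^{1-s}$ that contains $X$. Let $\lambda_{s,k}$ be the $k$th coordinate of its centre, and let $\sigma_{s,k}$ be the sign of $X_k-\lambda_{s,k}$.

*The instances.* Fix $s$, $k$ and a possible value $D$ of $D_s$. Let $\lambda$ be the $k$th coordinate of the centre of $D$. List the grid points of $D$ equally often, as many times as fit. This fills at least $T/2$ rounds. Fill the remaining rounds with the centre of $D$.

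The gap of $(x_k-\lambda)_+$ on this sequence is

$$
\sum_j\min(S_j^+,S_j^-),\qquad S_j^\pm=\sum_{t:c_t=j}(x_{t,k}-\lambda)_\pm .
$$

Let $\hat\sigma_{s,k}$ be the sign with the larger sum in class $\chi(X)$. It is a function of $(D_s,\chi,\chi(X))$. Averaged over $D$ and $\chi$, the gap is at least $T\Delta_{s,k}/2$, where

$$
\Delta_{s,k}=\mathbb E\big[|X_k-\lambda_{s,k}|\,\mathbf 1\{\hat\sigma_{s,k}\ne\sigma_{s,k}\}\big].
$$

It remains to bound $\Delta=\max_{s,k}\Delta_{s,k}$ from below.

*From gap to error probability.* Let $\varepsilon_{s,k}=\mathbb P(\hat\sigma_{s,k}\ne\sigma_{s,k})$. Add to $|X_k-\lambda_{s,k}|$ an independent uniform variable on $[-2^{-L-1},2^{-L-1}]$. This leaves $\Delta_{s,k}$ unchanged and makes the distance uniform on $[0,2^{-s}]$. The integral of such a variable over an event of probability $\varepsilon$ is at least $2^{-s}\varepsilon^2/2$. Therefore

$$
\varepsilon_{s,k}\le(2^{s+1}\Delta)^{1/2}.\tag{10}
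$$

*Counting information.* Let $\mathsf H$ denote Shannon entropy in bits. A label carries at most $\log_2J$ bits, so

$$
\mathsf H(X\mid\chi,\chi(X))\ge dL-\log_2J\ge d.
$$

The signs determine $X$, and the signs at levels before $s$ determine $D_s$. The binary entropy of $\varepsilon$ is at most $2\sqrt\varepsilon$. The chain rule, Fano's inequality and (10) give

$$
d\le\sum_{s,k}\mathsf H(\sigma_{s,k}\mid D_s,\chi,\chi(X))\le2d\sum_{s=1}^L(2^{s+1}\Delta)^{1/4}\le13d\,(2^{L+1}\Delta)^{1/4}.
$$

Hence $\Delta\ge13^{-4}2^{-L-1}\ge13^{-4}J^{-1/d}/8$. Some fixed instance has expected gap at least $T\Delta/2$. ∎

## 6 Conclusions

Class-level allocation needs neither a historical log nor a stable population to represent users well. For a fixed number of linear items, labels assigned on arrival match the worst-case offline rate $J^{-2/d}$ up to a logarithmic factor. One online labelling achieves $\widetilde O(J^{-2/(d+1)})$ for all convex Lipschitz catalogues and all budgets. A frozen classifier cannot improve on $J^{-1/d}$ in the worst case.

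Three questions remain. First, we have not closed the gap between $2/(d+1)$ and $2/d$ for unlimited catalogues; it comes from the cost $1/\delta$ of a slope probe. Second, Algorithm 1 optimizes over convex functions and Algorithm 2 is exponential in $Kd$, so efficient versions are needed. Third, our hard-budget bounds concern the loss caused by the classes. Pacing the budget online under drift requires further assumptions on the arrivals.

## References

[1] M. Yang, Q. Li, Z. Qin, J. Ye. Hierarchical adaptive contextual bandits for resource constraint based recommendation. WWW 2020.

[2] H. Wu, R. Srikant, X. Liu, C. Jiang. Algorithms with logarithmic or sublinear regret for constrained contextual bandits. NeurIPS 2015.

[3] S. Agrawal, N. Devanur. Linear contextual bandits with knapsacks. NeurIPS 2016.

[4] A. Slivkins, X. Zhou, K. A. Sankararaman, D. Foster. Contextual bandits with packing and covering constraints: a modular Lagrangian approach via regression. arXiv:2211.07484.

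[5] P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. COLT 2010.

[6] E. Hazan, N. Megiddo. Online learning with prior knowledge. COLT 2007.

[7] A. Slivkins. Contextual bandits with similarity information. JMLR, 2014.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

[9] A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. arXiv:1701.02119.

[10] M. Whitmeyer. Bins. arXiv:2609.27888.

[11] A. Meyerson. Online facility location. FOCS 2001.

[12] E. Liberty, R. Sriharsha, M. Sviridenko. An algorithm for online k-means clustering. ALENEX 2016.

[13] L. Hu, Y. Wu. Predict to minimize swap regret for all payoff-bounded tasks. FOCS 2024.

[14] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. Discrete Comput. Geom., 1989.

[15] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. JACM, 1997.

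[16] J. Matoušek. Improved upper bounds for approximation by zonotopes. Acta Math., 1996.

[17] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[18] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT 2008.

[19] B. Klartag. On convex perturbations with a bounded isotropic constant. GAFA, 2006.

[20] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT 2015.

[21] R. Arya, S. Arya, G. da Fonseca, D. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. SODA 2020.

[22] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[23] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.

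[24] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom., 1987. For general measures, see A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, JACM, 1989.

[25] E. M. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J., 1976.

[26] S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn., 2012.
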